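# Curvature-Aware Zeroth-Order Optimization without Covariance Bounds: Dimension-Free Rates and Sharp Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeroth-order (ZO) methods adapt a model at test time using forward passes alone. The curvature-aware method CAZO of Zhang et al. draws its perturbations with a covariance learned from its own gradient estimates. Its known rate, $O(d^2/\sqrt T)$, assumes that this covariance stays between two constants, which the algorithm cannot satisfy almost surely. We remove that assumption by proving that the covariance stabilizes itself. Let $\nu$ be the moving-average coefficient, and let $p$ bound the probability that a sample gradient is nearly zero. If $p<(1-\nu)^2$, unmodified CAZO converges in probability at rate $O(\sqrt{r/T})$, where $r\le d$ is an effective rank of the curvature. For all $\nu,p\in(0,1)$, upper and lower bounds show that its worst-case exponent in $T$ is $\min\{1/2,(1-\log(1-\nu)/\log p)_+\}$. Under smoothness and a variance bound $\sigma^2$ alone, CAZO reaches every squared gradient norm above $\nu\sigma^2/(1-\nu)$, and this threshold is sharp.

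## 1. Introduction

Test-time adaptation on small devices leaves little memory for backpropagation. ZO methods avoid it, at the price of noisy gradient estimates. Zhang, Yin, Liu, Ying and Wen [1] observed that the Hessian has low effective rank during adaptation. They proposed CAZO, whose sampling covariance is the inverse of an exponential moving average (EMA) of squared gradient estimates.

Their Theorem 1 bounds the expected average squared gradient norm by

$$
\frac{4Ld(d+2)\beta_u\Delta}{\beta_l^2(\sqrt T-1)}+\frac{\sigma^2}{\sqrt T-1}+O(\epsilon^2).
$$

Here $\Delta$ is the initial gap, and all learned variances are assumed to lie in a fixed interval $[\beta_l,\beta_u]\subset(0,\infty)$. The bound is quadratic in $d$ and does not use the low rank. Moreover, its hypothesis concerns the output of the algorithm, and it fails for the stated recursion (Section 4.1).

In this paper we analyze the covariance recursion itself. Our contributions are:

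- **A dimension-free rate without covariance bounds.** Under an anti-concentration condition on the data, unmodified CAZO has rate $O(\sqrt{r/T})$. This holds for any number of perturbations and allows unbounded gradients. Under ordinary smoothness it replaces $d^2$ by $\sqrt d$ (Theorem 1).
- **The exact exponent in $T$.** The rate is $T^{-1/2}$ for $p<(1-\nu)^2$ and is polynomially slower for $(1-\nu)^2<p<1-\nu$. Convergence can fail for $p\ge1-\nu$ (Theorems 1 and 2).
- **The exact accuracy threshold.** Under smoothness and bounded variance alone, the threshold for the attainable squared gradient norm is $\nu\sigma^2/(1-\nu)$. Any fixed damping removes this threshold and restores the $O(\sqrt{r/T})$ rate (Corollary 1 and Theorem 3).

## 2. Related work

### 2.1. Curvature in ZO Optimization

Isotropic Gaussian ZO-SGD has rate $O(\sqrt{d/T})$ [3, 4]. MeZO [5] and DPZero [6] replace $d$ by the effective rank of a matrix dominating the Hessian, and our smoothness assumption is a per-sample form of the one in [6]. Akiyama [7] needs only a pointwise trace-norm bound for isotropic sampling. HiZOO [8] learns a covariance from second differences. Variance reduction yields faster rates in $T$, through different algorithms [9].

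Besides [1], the closest work is HiSo [2], which introduced a damped version of the same recursion in federated learning. Its dimension-free rate assumes that the learned matrix approximates the Hessian well. We need no hypothesis on the learned matrix.

### 2.2. Adaptive Scaling

ZO-AdaMM [10] and MEAZO [11] rescale isotropic estimates and are analyzed under bounded gradients. Ye and Luo [12] study a scalar normalization. In these methods the scaling does not enter the sampling distribution.

For first-order Adam, convergence depends on the EMA coefficient [13, 14]. AdaShift [15] and ADOPT [16] lag the EMA, as CAZO does, and ADOPT converges for every coefficient with a positive stabilizer. Dereich and Jentzen [17] bound negative moments of the RMSprop denominator. We need similar bounds for a denominator that also determines its own input.

The exponent $1-1/q$ below also appears for SGD under heavy-tailed noise [18]. Here the data have finite variance and the algorithm creates the heavy tails. We use the classical drift method [19] and a small-ball condition in the spirit of [20].

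## 3. Preliminaries on Curvature-Aware ZO Optimization

Let $f(\theta)=\mathbb E_x\ell(x;\theta)$ on $\mathbb R^d$, with $\nabla f=\mathbb E_x\nabla\ell$. Let $\Delta>0$ satisfy $f(\theta_1)-\inf f\le\Delta$. Fix $\nu\in(0,1)$ and $k\ge1$, and put

$$a=1-\nu,\qquad b_t=1-a^t\in[\nu,1].$$

At step $t\ge1$, CAZO draws a fresh sample $x_t$ and independent perturbations $u_1,\dots,u_k\sim\mathcal N(0,\Sigma_t)$, where $\Sigma_t=b_t\operatorname{diag}(D_t)^{-1}$. It then computes

$$
\hat g_t=\frac1k\sum_{i=1}^k\frac{\ell(x_t;\theta_t+\epsilon u_i)-\ell(x_t;\theta_t-\epsilon u_i)}{2\epsilon}u_i,
\qquad \theta_{t+1}=\theta_t-\eta\hat g_t .
$$

The EMA is updated coordinatewise:

$$
D_{t+1}=aD_t+\nu(\hat g_t^{\,2}+\mu),\qquad D_0=\mathbf 1,\quad \hat g_0=0 .
$$

The method of [1] has $\mu=0$. We also allow damping $\mu>0$, as in [2]. We write $\mathbb E_t$ and $\mathbb P_t$ for conditioning on the history before the draws of step $t$.

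## 4. Methodology

### 4.1. Properties of the Learned Covariance

**The covariance is not uniformly bounded.** Let $\mu=0$. For fixed data, $D_t$ is a continuous function of the standard Gaussian vectors that generate the perturbations. It equals $a^t\mathbf1$ when these vectors vanish, and it is never smaller. Hence, for every smooth loss,

$$\operatorname*{ess\,sup}\|\Sigma_t\|=a^{-t}-1,$$

and no finite $\beta_u$ works for all $t$. For a quadratic loss with nonzero initial gradient, $\hat g_1$ is unbounded, so no positive $\beta_l$ exists either.

**Vanishing gradients produce heavy tails.** Suppose the estimate vanishes with probability $p$ at each step. A run of $l$ such steps has probability $p^l$ and multiplies $1/D_t$ by $a^{-l}$. This suggests that step lengths have tail index

$$\alpha=\frac{\log p}{\log(1-\nu)}.$$

The transitions in our theorems occur at $\alpha=2$ and $\alpha=1$.

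### 4.2. Controlling the Feedback

A large variance in coordinate $j$ tends to produce a large $\hat g_{t,j}^2$, which reduces that variance. This correction weakens when the coordinates carrying the gradient have small variances. We therefore use a Lyapunov function that includes products of one variance with the inverses of the others. Coordinates are weighted by their share of the gradient's second moment and of the curvature. The weights sum to at most two, which keeps $d$ out of the rate.

## 5. Convergence analysis

**Assumption 1 (Smoothness).** There is a nonzero matrix $A\succeq0$ such that, with $\|v\|_A^2=v^\top Av$,

$$|(\nabla\ell(x;\theta)-\nabla\ell(x;\theta'))^\top v|\le\|\theta-\theta'\|_A\|v\|_A\quad\text{for all }x,\theta,\theta',v.$$

Put $L=\|A\|$, $\tau=\operatorname{tr}A$ and $r=\tau/L$. The choice $A=LI$ is the smoothness assumption of [1].

**Assumption 2 (Data variance).** For some $\sigma>0$ and all $\theta$, $\mathbb E_x\|\nabla\ell(x;\theta)-\nabla f(\theta)\|^2\le\sigma^2$.

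Fix $p\in(0,1)$ and $\gamma\in(0,1]$. Call step $t$ *regular* if at least one of the following holds:

- (a) $\mathbb P_x(\|\nabla\ell(x;\theta_t)\|<\gamma\sigma)\le p$;
- (b) $\|\Sigma_t\|\le\gamma^{-1}\sigma^{-2/3}$.

Let $t_*$ be the first step that is not regular.

**Assumption 3 (Regularity).** Almost surely, $t_*=\infty$.

For every $p$, the upper half of the covariance assumption in [1] implies (b) with a suitable $\gamma$. Condition (a) can be checked from the data alone. For example, suppose the gradient noise is Gaussian at each $\theta$, with any covariance of trace at least $\sigma^2/2$. Then $\mathbb E e^{-z\|\nabla\ell\|^2}\le(1+z\sigma^2)^{-1/2}$. Markov's inequality with $z=1/(2\gamma^2\sigma^2)$ gives (a) with $p=3\gamma$, so $p$ can be arbitrarily small.

Throughout this section, Assumptions 1 and 2 hold, and

$$q\in(1,2],\qquad p<(1-\nu)^q,\qquad 0\le\mu\le\sigma^{2/3}/\gamma. \tag{1}$$

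Constants $c,C>0$ depend only on $(\nu,k,p,q,\gamma)$.

We normalize by the local gradient scale, omitting $t$ when it is clear:

$$
\Gamma=\sqrt{\sigma^2+\|\nabla f(\theta_t)\|^2},\qquad
G=\frac{\nabla\ell(x_t;\theta_t)}{\Gamma},\qquad
h_j=\frac{D_{t,j}}{\Gamma^{2/3}},\qquad s_j=\frac1{h_j}.
$$

Put $S=\operatorname{diag}(s)$, $Q=G^\top SG$ and $\bar\epsilon=\epsilon\tau\sigma^{-4/3}$. Define weights and weighted sums by

$$\pi_j=\mathbb E_tG_j^2+A_{jj}/\tau,\qquad \langle v\rangle=\sum_j\pi_jv_j .$$

Then $\sum_j\pi_j\le2$, $\mathbb E_tQ\le\langle s\rangle$ and $\operatorname{tr}(AS)\le\tau\langle s\rangle$. Powers of vectors are taken coordinatewise.

**Lemma 1 (The gradient estimator).** *One can write $\hat g_t=\Gamma^{1/3}(g+e)$ so that:*

1. *$\mathbb E_tg=b_tS\nabla f(\theta_t)/\Gamma$ and $\mathbb E_t\|g\|_A^2\le3\tau\langle s\rangle^2$.*
2. *$\mathbb E_t\|e\|_A^2\le15\bar\epsilon^2\tau\langle s\rangle^3$ and $\mathbb E_t|e_j|\le2\bar\epsilon\langle s\rangle\sqrt{s_j}$.*
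3. *$g_j=\sqrt{s_jQ}\,\xi_j$. Given the history and $x_t$, each positive moment of $|\xi_j|$ is bounded by a constant, and $\mathbb P(|\xi_j|\le y)\le C\sqrt y$ for all $y>0$.*

Fix $n\in(q,9/4]$ with $p<a^n$, and put $m=n/5$. The Lyapunov function is

$$
V_j(h,\pi)=1+U_j+\langle U\rangle,\qquad U_j=s_j^{5m}+Ks_j^m\langle h^{2m}\rangle+h_j^{2m}.
$$

Let $h_j^+=ah_j+\nu(g_j^2+\mu\Gamma^{-2/3})$ and $V_j^+=V_j(h^+,\pi)$. These are the updated values when $\Gamma$ and $\pi$ are held fixed and $e$ is dropped.

**Lemma 2 (Self-stabilization of the covariance).** *There are constants $K\ge1$ and $\rho<1$ such that, at every regular step and for every $j$,*

$$\mathbb E_tV_j^+\le\rho V_j+C,\qquad \mathbb E_t(V_j^+)^{10/9}\le CV_j^{10/9}.$$

These lemmas lead to the main result.

**Theorem 1 (Convergence rate of CAZO).** *Suppose Assumptions 1–2 and (1) hold. Let $\delta\in(0,1)$ and $\Lambda=2+\tau\Delta+\sigma+\sigma^{-1}+\delta^{-1}$. There is $C=C(\nu,k,p,q,\gamma)$ with the following property. If*

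$$
T\ge\Lambda^C,\qquad \eta=\sigma^{-1/3}\sqrt{\Delta/\tau}\;T^{-1/q},\qquad 0<\epsilon\le\frac{\sigma^{4/3}}{\tau dT^3},
$$

*then, with probability at least $1-\delta$,*

$$
\frac1T\sum_{t\le T,\ t<t_*}\frac{\|\nabla f(\theta_t)\|^2}{(1+\|\nabla f(\theta_t)\|^2/\sigma^2)^{1/3}}
\le\frac C\delta\cdot\frac{\sigma\sqrt{Lr\Delta}}{T^{1-1/q}}. \tag{2}
$$

*If Assumption 3 also holds, then on the same event*

$$
\frac1T\sum_{t=1}^T\|\nabla f(\theta_t)\|^2
\le\frac C\delta\Big(1+\frac{L\Delta}{\delta\sigma^2}\Big)^{1/3}\frac{\sigma\sqrt{Lr\Delta}}{T^{1-1/q}}. \tag{3}
$$

For $p<(1-\nu)^2$ we may take $q=2$ and obtain $O(\sqrt{r/T})$. In the Gaussian example this holds for every $\nu\in(0,1)$. The ambient dimension affects only the admissible radius $\epsilon$.

Since (2) does not use Assumption 3, it also applies to arbitrary data.

**Corollary 1 (Smoothness and bounded variance only).** *Suppose Assumptions 1–2 hold.*

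1. *Let $\mu=0$, and let $\lambda>0$ satisfy $\lambda^2>\nu\sigma^2/(1-\nu)$. There are $q\in(1,2]$ and $C$, depending only on $(\nu,k,\lambda/\sigma)$, such that the parameters of Theorem 1 give $\min_{t\le T}\|\nabla f(\theta_t)\|<\lambda$ with probability at least $1-\delta$.*
2. *Let $\mu>0$. For every $\nu\in(0,1)$, conclusion (3) holds with $q=2$ and $C=C(\nu,k,\mu\sigma^{-2/3})$.*

The proofs are in Sections A and B of the supplementary material.

## 6. Lower Bounds

In this section $\mu=0$. We first show that no constant learning rate improves the exponents of Theorem 1.

**Theorem 2 (Sharpness of the exponent).** *Let $\nu,p\in(0,1)$ and $k\ge1$, and put*

$$\kappa=\min\{1/2,\ (1-1/\alpha)_+\},\qquad \alpha=\log p/\log(1-\nu).$$

*There is a one-dimensional problem with $f(\theta)=\theta^2/2$ that satisfies Assumptions 1–2 and, for some $\gamma$, condition (a) at every point. It has the following property for some $c>0$. For all large $T$, every $\eta>0$, and all sufficiently small $\epsilon$,*

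$$\mathbb P\Big(\frac1T\sum_{t=1}^Tf'(\theta_t)^2\ge cT^{-\kappa}\Big)\ge c.$$

Theorem 1 attains the exponent $\kappa$ when $\alpha>2$, and every smaller exponent when $1<\alpha\le2$. The threshold in Corollary 1 is also sharp.

**Theorem 3 (Sharpness of the accuracy threshold).** *Let $\lambda>0$ satisfy $\lambda^2<\nu\sigma^2/(1-\nu)$. There is $\Delta=\Delta(\nu,\sigma,\lambda)$ with the following property. For every $k$ and $\eta>0$, some one-dimensional problem satisfies Assumptions 1–2 with $L=1$, has initial gap at most $\Delta$, and obeys*

$$\mathbb P\Big(\min_{t\le T}|f'(\theta_t)|\ge\lambda\Big)\ge\frac12$$

*for every $T$ and all sufficiently small $\epsilon$.*

In both theorems, the required smallness of $\epsilon$ may depend on $T$ and $\eta$. The proofs are in Section C.

At the value $\nu=0.8$ used in [1], the transitions are at $p=0.04$ and $p=0.2$. The threshold for the gradient norm is $2\sigma$.

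## 7. Conclusion

The covariance of CAZO stabilizes itself, and the method attains an $O(\sqrt{r/T})$ rate without assumed covariance bounds. Its worst-case exponent is determined by comparing the EMA decay with the probability of a nearly vanishing gradient.

Our guarantees hold in probability, whereas the bound in [1] is stated in expectation. They require a polynomial burn-in and a small perturbation radius. We have not optimized the constants, including their dependence on $k$, and we do not claim a speedup over tuned isotropic sampling. The boundary case $\lambda^2=\nu\sigma^2/(1-\nu)$ remains open.

## References

[1] J. Zhang, S. Yin, P. Liu, R. Ying, F. Wen. Curvature-aware zeroth-order optimization for memory-efficient test-time adaptation. arXiv:2608.12279, 2026.

[2] Z. Li, B. Ying, Z. Liu, C. Dong, H. Yang. Converge faster, talk less: Hessian-informed federated zeroth-order optimization. arXiv:2506.02370, 2025.

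[3] Y. Nesterov, V. Spokoiny. Random gradient-free minimization of convex functions. *Found. Comput. Math.*, 2017.

[4] S. Ghadimi, G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM J. Optim.*, 2013.

[5] S. Malladi et al. Fine-tuning language models with just forward passes. NeurIPS, 2023.

[6] L. Zhang et al. DPZero: Private fine-tuning of language models without backpropagation. ICML, 2024.

[7] S. Akiyama. Revisiting the dimension dependence of zeroth-order optimization under Hessian trace-norm conditions. arXiv:2612.06907, 2026.

[8] Y. Zhao et al. Second-order fine-tuning without pain for LLMs: A Hessian informed zeroth-order optimizer. ICLR, 2025.

[9] K. Ji, Z. Wang, Y. Zhou, Y. Liang. Improved zeroth-order variance reduced algorithms and analysis for nonconvex optimization. arXiv:1910.12166, 2019.

[10] X. Chen et al. ZO-AdaMM: Zeroth-order adaptive momentum method for black-box optimization. arXiv:1910.06513, 2019.

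[11] H. Dbouk, N. Gazagnadou, M. Reisser, C. Louizos. On adaptivity in zeroth-order optimization. arXiv:2605.03869, 2026.

[12] H. Ye, L. Luo. Why does adaptive zeroth-order optimization work? arXiv:2602.01627, 2026.

[13] S. Reddi, S. Kale, S. Kumar. On the convergence of Adam and beyond. ICLR, 2018.

[14] Y. Zhang, B. Li, C. Chen, Z.-Q. Luo, R. Sun. Adam converges without any modification on update rules. arXiv:2603.02092, 2026.

[15] Z. Zhou et al. AdaShift: Decorrelation and convergence of adaptive learning rate methods. arXiv:1810.00143, 2018.

[16] S. Taniguchi et al. ADOPT: Modified Adam can converge with any $\beta_2$ with the optimal rate. arXiv:2411.02853, 2024.

[17] S. Dereich, A. Jentzen. Convergence rates for the RMSprop optimizer with full control of the hyperparameters. arXiv:2608.30382, 2026.

[18] I. Fatkhullin, F. Hübler, G. Lan. Can SGD handle heavy-tailed noise? arXiv:2508.04860, 2025.

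[19] S. Meyn, R. Tweedie. *Markov Chains and Stochastic Stability*. Springer, 1993.

[20] S. Mendelson. Learning without concentration. *J. ACM*, 2015.

# Supplementary Material

## A. Analysis of the Covariance

### Proof of Lemma 1

Write $u_i=\sqrt{b_t}\,\Gamma^{-1/3}v_i$, where $v_i=S^{1/2}z_i$ and $z_i\sim\mathcal N(0,I)$. By Assumption 1, the $i$th difference quotient is within $\epsilon\|u_i\|_A^2/2$ of $\nabla\ell(x_t;\theta_t)^\top u_i$. Since $\Gamma\ge\sigma$, the decomposition holds with

$$
g=\frac{b_t}k\sum_i(G^\top v_i)v_i,\qquad e=\frac1k\sum_i\varrho_iv_i,\qquad|\varrho_i|\le\bar\epsilon\|v_i\|_A^2/\tau .
$$

The formula for $\mathbb E_tg$ is immediate. Given $G$, the Gaussian fourth-moment identity yields

$$\mathbb E[(G^\top v_i)^2\|v_i\|_A^2]=Q\operatorname{tr}(AS)+2G^\top SASG\le3Q\operatorname{tr}(AS).$$

Convexity of $\|\cdot\|_A^2$ proves part 1. Part 2 follows from convexity, Cauchy–Schwarz, and the bounds $\mathbb E_t\|v_i\|_A^4\le3\operatorname{tr}(AS)^2$ and $\mathbb E_t\|v_i\|_A^6\le15\operatorname{tr}(AS)^3$.

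For part 3, let $w=S^{1/2}G/\sqrt Q$, or a fixed unit vector if $Q=0$. Set

$$\xi_j=\frac{b_t}k\sum_i(w^\top z_i)z_{ij}.$$

Its positive moments are bounded by Cauchy–Schwarz. The quadratic form $z\mapsto(w^\top z)z_j$ has an eigenvalue of modulus $(1+|w_j|)/2$. Hence $\xi_j=\zeta Z^2+Y$, where $|\zeta|\ge\nu/(2k)$, $Z$ is standard normal, and $Y$ is independent of $Z$. Finally, $\mathbb P(Z^2\in I)\le C\sqrt{|I|}$ for every interval $I$. ∎

### Proof of Lemma 2

Put $X=\langle s^n\rangle$, $H=\langle h^{2m}\rangle$ and $s_j^+=1/h_j^+$. Hölder's inequality gives $\langle s^l\rangle\le2X^{l/n}$ for $0<l\le n$. Since $2m\le9/10$ and $\mu\Gamma^{-2/3}\le1/\gamma$, we also have

$$
s_j^+\le s_j/a,\qquad(h_j^+)^{2m}\le a^{2m}h_j^{2m}+|g_j|^{4m}+C,\qquad\mathbb E_tg_j^2\le Cs_j\langle s\rangle. \tag{4}
$$

**Step 1: Regularity in normalized form.** At a regular step, either

$$\mathbb P_t(\|G\|<\gamma\sqrt p/3)\le p\qquad\text{or}\qquad\max_js_j\le C. \tag{5}$$

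Indeed, if $\|\nabla f\|\ge2\sigma/\sqrt p$, Chebyshev's inequality gives $\mathbb P_t(\|\nabla\ell\|<\|\nabla f\|/2)\le p$. This implies the first alternative, because $\|\nabla f\|/2\ge\Gamma/3$. Otherwise $\Gamma\le3\sigma/\sqrt p$. Then (a) gives the first alternative and (b) gives the second.

**Step 2: Large variances.** We claim that, for some $\rho_1<1$,

$$\mathbb E_t(s_j^+)^n\le\rho_1s_j^n+C_1s_j^mH+C. \tag{6}$$

Under the second alternative in (5), this follows from (4). Under the first, choose $\zeta>0$ with $\rho_1=(p+2\zeta)a^{-n}+\zeta<1$. By Markov's inequality and Lemma 1, outside an event of probability at most $p+2\zeta$ we have

$$\|G\|\ge c,\qquad\sum_iG_i^2h_i^{2m}\le H/\zeta,\qquad|\xi_j|\ge c.$$

Hölder's inequality gives $\|G\|^{2+4m}\le Q^{2m}\sum_iG_i^2h_i^{2m}$. Outside the exceptional event, therefore,

$$(h_j^+/h_j)^{2m}\ge(\nu s_j^2Q\xi_j^2)^{2m}\ge c\,s_j^{4m}/H.$$

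If $s_j^{4m}\ge K_0H$ for a large constant $K_0$, this implies $(s_j^+)^n\le\zeta s_j^n$. Using (4) on the exceptional event, we obtain $\mathbb E_t(s_j^+)^n\le\rho_1s_j^n$. If instead $s_j^{4m}<K_0H$, then $(s_j^+)^n\le a^{-n}K_0s_j^mH$. This proves (6).

**Step 3: The mixed term.** By the arithmetic–geometric mean inequality,

$$h_j^+\ge ah_j+\nu s_jQ\xi_j^2\ge2\sqrt{a\nu Q}\,|\xi_j|.$$

Consequently,

$$(s_j^+)^m|g_i|^{4m}\le Cs_i^{2m}Q^{3m/2}|\xi_j|^{-m}|\xi_i|^{4m}.$$

Since $m<1/2$, Lemma 1 and Hölder's inequality bound the conditional expectation of $|\xi_j|^{-m}|\xi_i|^{4m}$ by a constant. Jensen's inequality gives $\mathbb E_tQ^{3m/2}\le\langle s\rangle^{3m/2}$. Together with (4), these bounds yield

$$
\mathbb E_t\big[(s_j^+)^m\langle(h^+)^{2m}\rangle\big]\le a^ms_j^mH+Cs_j^m+CX^{7/10}. \tag{7}
$$

**Step 4: Combining the terms.** By (4) and Jensen's inequality,

$$\mathbb E_t(h_j^+)^{2m}\le a^{2m}h_j^{2m}+C(1+s_j^n+X)^{4/5}. \tag{8}$$

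Choose $K\ge1$ with $C_1+Ka^m<K$. Since $1+s_j^n+X\le V_j$, inequalities (6)–(8) give

$$\mathbb E_tU_j^+\le\rho_2U_j+CV_j^{4/5}$$

for some $\rho_2<1$. Moreover, $\langle V\rangle\le2+3\langle U\rangle\le3V_j$, so $\langle V^{4/5}\rangle\le CV_j^{4/5}$. Hence $\mathbb E_tV_j^+\le\rho_2V_j+CV_j^{4/5}$. Young's inequality proves the first claim.

For the second claim, note that $4m\cdot10/9\le2$. By (4) and Minkowski's inequality, the conditional $L^{10/9}$ norm of $U_j^+$ is at most

$$C\big(1+U_j+s_j^m\langle s^{2m}\rangle\langle s\rangle^{2m}+s_j^{2m}\langle s\rangle^{2m}\big)\le CV_j.$$

Applying Minkowski's inequality again, with $\langle V\rangle\le3V_j$, finishes the proof. ∎

## B. Convergence Analysis of CAZO

### Proof of Theorem 1

Let $M=K_1\Delta/\delta$, where the constant $K_1\ge1$ is chosen last. Constants $c,C$ in this proof do not depend on $K_1$. The letter $R$ denotes a factor at most $(K_1\Lambda)^C$, which may change between occurrences. "Large $T$" means $T\ge R$.

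Write

$$
\phi_t=f(\theta_t)-\inf f,\qquad y_t=\|\theta_{t+1}-\theta_t\|_A,\qquad\mathcal E=\sigma\sqrt{\tau\Delta}\,T^{1/q-1}.
$$

Assumption 1 gives $f(\theta+v)\le f(\theta)+\nabla f(\theta)^\top v+\|v\|_A^2/2$. Minimizing over multiples of $v$ shows that

$$|\nabla f(\theta_t)^\top v|\le\sqrt{2\phi_t}\,\|v\|_A,\qquad\|\nabla f(\theta_t)\|^2\le2L\phi_t. \tag{9}$$

It also gives

$$
|\partial_j\ell(x;\theta_{t+1})-\partial_j\ell(x;\theta_t)|\le\sqrt{A_{jj}}\,y_t,\qquad|\Gamma_{t+1}-\Gamma_t|\le\sqrt\tau\,y_t. \tag{10}
$$

By (10) and Minkowski's inequality,

$$
\pi_{t+1,j}\le\max\{1,\Gamma_t/\Gamma_{t+1}\}^2(1+\sqrt\tau\,y_t/\sigma)^2\pi_{t,j}. \tag{11}
$$

**Step 1: Stopping.** Fix $\omega\in(1/n,1/q)$ and a small constant $\iota>0$. Let $J_t$ be the indicator that both of the following hold:

- For every $l\le t$, step $l$ is regular, $\phi_l\le M$, and $\langle s_l\rangle\le T^\omega$, where the weights are $\pi_l$.
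- For every $l<t$, $y_l^2\le M$ and $\max_j\sqrt{s_{l,j}}\,|e_{l,j}|\le\iota$.

The sequence $J_t$ is nonincreasing, and $J_t$ is known before the draws of step $t$. On $\{J_t=1\}$, (9) gives $1\le\Gamma_t/\sigma\le R$. Since $\bar\epsilon\le1/(dT^3)$, Lemma 1 gives on this event

$$\mathbb E_ty_t^2\le C\Delta T^{-2/q}(\Gamma_t/\sigma)^{2/3}\langle s_t\rangle^2. \tag{12}$$

**Step 2: Drift along the actual trajectory.** Let $V_{t,j}=V_j(h_t,\pi_t)$ and $W_t=(\Gamma_t/\sigma)^\beta$, where $|\beta|\le2$. We claim that, for some $\rho_3<1$ and large $T$,

$$\mathbb E_t[J_{t+1}W_{t+1}V_{t+1,j}]\le J_tW_t(\rho_3V_{t,j}+C). \tag{13}$$

Suppose $J_{t+1}=1$. By the triangle inequality, the square roots of $D_{t+1,j}\Gamma_t^{-2/3}$ and $h_j^+$ differ by at most $|e_j|\le\iota\sqrt{h_j^+/a}$. The ratio of these two quantities is thus $1+O(\iota)$.

The function $V_j$ is a sum of monomials in $h$ and $\pi$, with positive coefficients and bounded total absolute degree. Hence (10) and (11) give

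$$
J_{t+1}W_{t+1}V_{t+1,j}\le J_tW_tV_j^+\big(1+C\iota+R\,\mathbf1\{\sqrt\tau y_t>\iota\sigma\}\big).
$$

By (12), the event in the indicator has conditional probability at most $RT^{-2(1/q-\omega)}$. By Hölder's inequality and the second part of Lemma 2, its contribution is at most

$$J_tW_tV_{t,j}\,RT^{-(1/q-\omega)/5}.$$

Choose $\iota$ small and then $T$ large. The first part of Lemma 2 now gives (13).

**Step 3: Moments of the steps.** Define

$$
w_{t,j}=(\partial_jf(\theta_t))^2(\sigma/\Gamma_t)^{2/3},\qquad\psi_t=\sum_jw_{t,j},\qquad\Psi=\sum_{t\le T}\mathbb E[J_t\psi_t].
$$

Here $\psi_t$ is the summand in (2), and $\Psi\le RT\sigma^2$. We have $(\Gamma_t/\sigma)^{4/3}\le1+\psi_t/\sigma^2$. Also $W_1V_{1,j}\le R$, since $D_{1,j}=a+\nu\mu$. Summing (13) with $\beta=0$ and with $\beta=4/3$ gives, for every $j$ and large $T$,

$$
\sum_{t\le T}\mathbb E[J_tV_{t,j}]\le CT,\qquad
\sum_{t\le T}\mathbb E[J_t(\Gamma_t/\sigma)^{4/3}V_{t,j}]\le C(T+\Psi/\sigma^2). \tag{14}
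$$

Put $\bar n=\min\{n,2\}$ and $B=M^{1-\bar n/2}\sum_{t\le T}\mathbb E[J_ty_t^{\bar n}]$. Since $\langle s_t\rangle^{\bar n}\le CV_{t,1}$, Jensen's inequality, (12) and (14) give

$$B\le C\Delta\,(M/\Delta)^{1-\bar n/2}\,T^{1-\bar n/q}\Big(1+\frac\Psi{T\sigma^2}\Big).$$

If $q=2$, then $\bar n=2$ and both powers equal one. If $q<2$, then $\bar n>q$ and their product is at most one for large $T$. Thus

$$B\le C\Delta\Big(1+\frac\Psi{T\sigma^2}\Big)\le R\Delta. \tag{15}$$

**Step 4: Descent.** Let $\bar\phi_t=\min\{\phi_t,M\}$. On $\{J_t=1\}$,

$$\bar\phi_{t+1}\le\bar\phi_t-\eta\nabla f(\theta_t)^\top\hat g_t+3M^{1-\bar n/2}y_t^{\bar n}. \tag{16}$$

For $y_t^2\le M$, this follows from smoothness. For $y_t^2>M$, it follows from (9) and $M+\sqrt{2M}\,y_t\le3M^{1-\bar n/2}y_t^{\bar n}$.

Our learning rate satisfies $\eta\sigma^{-2/3}=\Delta/(T\mathcal E)$. Lemma 1 and (9) therefore give

$$
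\eta\,\mathbb E_t[\nabla f(\theta_t)^\top\hat g_t]\ge\frac{\nu\Delta}{T\mathcal E}\sum_jw_{t,j}s_{t,j}-R\Delta\bar\epsilon T^{3/2}.
$$

The error term is at most $\Delta/T$ for large $T$. Put

$$N=\sum_{t\le T}J_t,\qquad P=\sum_{t\le T}\mathbb E\Big[J_t\sum_jw_{t,j}s_{t,j}\Big].$$

Multiplying (16) by $J_t$ and summing gives

$$\mathbb E\bar\phi_{N+1}+\frac{\nu\Delta}{T\mathcal E}P\le2\Delta+3B. \tag{17}$$

**Step 5: Removing the preconditioner.** This step replaces the lower bound $\beta_l$. Let $Y_t=J_t\sum_jw_{t,j}V_{t,j}^{1/3}$. Inequality (13) with $\beta=-2$ and Jensen's inequality give

$$
\mathbb E_t\big[J_{t+1}(\sigma/\Gamma_{t+1})^{2/3}V_{t+1,j}^{1/3}\big]\le J_t(\sigma/\Gamma_t)^{2/3}\big(\rho_3^{1/3}V_{t,j}^{1/3}+C\big).
$$

Choose $\zeta>0$ with $\rho_4=(1+\zeta)\rho_3^{1/3}<1$. By (10),

$$(\partial_jf(\theta_{t+1}))^2\le(1+\zeta)(\partial_jf(\theta_t))^2+CA_{jj}y_t^2.$$

It follows that

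$$
\mathbb EY_{t+1}\le\rho_4\mathbb EY_t+C\,\mathbb E[J_t\psi_t]+C\,\mathbb E\Big[J_{t+1}y_t^2\sum_jA_{jj}V_{t+1,j}^{1/3}\Big].
$$

On $\{J_{t+1}=1\}$ we have $y_t^2\le\min\{M,M^{1-\bar n/2}y_t^{\bar n}\}$. Also $V^{1/3}\le T^{1/3}+T^{-2/3}V$. By (14) and (15), the last term summed over $t<T$ is at most

$$C\tau(B+M)T^{1/3}\le R\tau\Delta T^{1/3}.$$

Moreover, $Y_1\le R\tau\Delta$ and $T\mathcal E\ge\tau\Delta\sqrt T/R$. Hence, for large $T$,

$$\sum_{t\le T}\mathbb EY_t\le C\Psi+T\mathcal E.$$

Since $V_j\ge h_j^{2m}$, every $z>0$ satisfies $1\le zs_j+z^{-2m/3}V_j^{1/3}$. Multiply by $J_tw_{t,j}$ and sum to get

$$\Psi\le zP+z^{-2m/3}(C\Psi+T\mathcal E).$$

Taking $z$ to be a large constant gives $\Psi\le C(P+T\mathcal E)$. With (15) and (17), this becomes

$$\Psi\le CT\mathcal E+C(\mathcal E/\sigma^2)\Psi.$$

Since $\mathcal E/\sigma^2\le RT^{1/q-1}$, the last term can be absorbed for large $T$. Therefore

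$$\Psi\le CT\mathcal E,\qquad B\le C\Delta,\qquad\mathbb E\bar\phi_{N+1}\le C\Delta. \tag{18}$$

**Step 6: Early stopping is unlikely.** For large $T$, we have $J_1=1$ whenever $t_*>1$. If $N<\min\{T,t_*-1\}$, one of four events occurs.

1. $\phi_{N+1}>M$. By (18), this has probability at most $C\Delta/M$.
2. $y_N^2>M$. This has probability at most $B/M\le C\Delta/M$.
3. $\sqrt{s_{N,j}}\,|e_{N,j}|>\iota$ for some $j$. By Lemma 1 and (14), this has probability at most $C\bar\epsilon T^\omega\sum_{t,j}\mathbb E[J_ts_{t,j}]\le C/T$.
4. None of the above occurs, but $\langle s_{N+1}\rangle>T^\omega$. Then (11) and $D_{N+1}\ge aD_N$ imply $\langle s_N\rangle>T^\omega/R$. By (14) and $\langle s_t\rangle^n\le CV_{t,1}$, this has probability at most $RT^{1-n\omega}$.

Choose $K_1$ large and then $T$ large, so that these probabilities sum to at most $\delta/2$. All conditions on $T$ now follow from $T\ge\Lambda^C$.

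By (18) and Markov's inequality, $\sum_tJ_t\psi_t\le CT\mathcal E/\delta$ with probability at least $1-\delta/2$. This proves (2). Under Assumption 3, $N=T$ on the same event. Then $\|\nabla f(\theta_t)\|^2\le2LM$ for all $t\le T$, which gives (3). ∎

### Proof of Corollary 1

For part 1, suppose $\|\nabla f(\theta)\|\ge\lambda>\gamma\sigma$. Apply Cantelli's inequality to the component of $\nabla\ell$ along $\nabla f$:

$$\mathbb P_x(\|\nabla\ell(x;\theta)\|<\gamma\sigma)\le\frac{\sigma^2}{\sigma^2+(\lambda-\gamma\sigma)^2}=:p.$$

The hypothesis on $\lambda$ gives $p<a$ for small $\gamma$. Choose $q\in(1,2]$ with $p<a^q$. If all gradient norms up to time $T$ are at least $\lambda$, then $t_*>T$. The left side of (2) is then at least $\lambda^2(1+\lambda^2/\sigma^2)^{-1/3}$. This exceeds the right side for $T\ge\Lambda^{C'}$ with a suitable $C'$.

For part 2, the recursion gives $D_{t,j}\ge b_t\mu$, so $\|\Sigma_t\|\le1/\mu$. Apply Theorem 1 with $q=2$, $p=a^2/2$ and $\gamma=\min\{\mu\sigma^{-2/3},\sigma^{2/3}/\mu\}$. Every step satisfies (b). ∎

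## C. Proofs of the Lower Bounds

In this section the variables are not normalized: $s_t=1/D_t$ and $G_t=\ell'(x_t;\theta_t)$. Fix $T$ and $\eta$, and couple all radii through the same data and standard Gaussians. As $\epsilon\to0$, the trajectory converges almost surely to the solution of

$$
g_t=b_ts_tG_t\chi_t,\qquad\theta_{t+1}=\theta_t-\eta g_t,\qquad D_{t+1}=aD_t+\nu g_t^2. \tag{19}
$$

The variables $k\chi_t$ are independent and chi-squared with $k$ degrees of freedom. Constants below do not depend on $T$ or $\eta$.

### Proof of Theorem 2

It suffices to prove the claim for (19), since passing to small $\epsilon$ changes $c$ by at most a factor of two. Put $\beta=1-\kappa$ and $S_t=\sum_{l\le t}\theta_l^2$. We must show that $\mathbb P(S_T\ge cT^\beta)\ge c$.

**The problem.** Let $\Pi$ be the projection onto $[-1,1]$. Let $x=0$ with probability $p$, and otherwise let $x$ be uniform on $\{\pm1,\dots,\pm n_0\}$, where $(1-p)/(2n_0)\le p$. Set $\ell(x;0)=0$ and

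$$
\ell'(0;\theta)=\theta-\Pi\theta,\qquad\ell'(x;\theta)=\theta+\frac{p\,\Pi\theta+2x}{1-p}\quad(x\ne0).
$$

Then $f'(\theta)=\theta$, the noise is bounded, and each $\ell'(x;\cdot)$ is $(1-p)^{-1}$-Lipschitz. At any $\theta$, at most one value of $x$ has $|\ell'|<1/2$. Thus (a) holds with $\gamma\sigma=1/2$.

For $|\theta_t|\le1$, we have $G_t=0$ if $x_t=0$, and $|G_t|\ge1$ otherwise. Choose $y_0$ so that $1\le|\ell'(x;\theta)|\le2|\theta|$ whenever $|\theta|\ge y_0/2$. Start at $\theta_1=y_0$.

**Moments.** By (19),

$$s_{t+1}/s_t\le\min\{a^{-1},(\nu^3s_t^3G_t^2\chi_t^2)^{-1}\}.$$

Suppose $\mathbb P_t(|G_t|<1/2)\le p'<a^n$, for fixed $p'$ and $n>0$. Dominated convergence as $s_t\to\infty$ gives constants $\rho<1$ and $C$ such that

$$\mathbb E_ts_{t+1}^n\le\rho s_t^n+C. \tag{20}$$

**Persistence.** Suppose that, at a stopping time $t_0$, we have $|\theta_{t_0}|=y\ge y_0$ and $s_{t_0}\le C$. Until the iterate has moved more than $y/2$, (20) applies with $p'=0$ and $n=1$. The stopped path therefore has expected length at most $C\eta yl$ over $l$ steps. By Markov's inequality, with conditional probability at least $1/2$,

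$$|\theta_t|\ge y/2\qquad\text{for }t_0\le t\le t_0+c/\eta. \tag{21}$$

Let $K_2\ge1$ be a constant chosen below. If $\eta\le K_2T^{-\beta}$, then (21) at $t_0=1$ gives $S_T\ge c\min\{T,1/\eta\}\ge cT^\beta/K_2$, as required. From now on assume $\eta>K_2T^{-\beta}$.

**The variance is often bounded below.** For $K_3>0$, define

$$\Phi_t=\max\{\log(D_t/K_3),\,2\log(K_3/D_t)\}\ge0.$$

Then

$$
\Phi_{t+1}\le\Phi_t-\nu+\big(\nu+2\log(1/a)\big)\mathbf1\{D_t\le K_3/a\}+G_t^2\chi_t^2/K_3^3. \tag{22}
$$

If $D_t>K_3/a$, this follows from $\log z\le z-1$. Otherwise it follows from $D_{t+1}\ge aD_t$ and $D_{t+1}/K_3\le e^{\Phi_t}(1+G_t^2\chi_t^2/K_3^3)$.

We have $\mathbb E\sum_{t\le T}\mathbf1\{S_t\le T\}G_t^2\chi_t^2\le CT$. Choose $K_3$ so that this random sum is at most $K_3^3\nu T/8$ with probability at least $3/4$. On that event, if $S_T\le T$, summing (22) shows that at least $2c_1T$ times $t\le T/4$ satisfy $D_t\le K_3/a$. Here $c_1\in(0,1)$ is a constant and $T$ is large.

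For $\omega_0\in(0,1]$ and $c_2\in(0,c_1]$, call a time $t\le T/4$ *ready* if

$$D_t\le K_3/a,\qquad\theta_t^2\le\omega_0,\qquad S_t\le c_2\omega_0T.$$

When $S_T\le c_2\omega_0T$, at most $c_2T$ times have $\theta_t^2>\omega_0$. Consequently,

$$
\mathbb P(S_T>c_2\omega_0T)\ge\tfrac12\qquad\text{or}\qquad\mathbb E\,\#\{\text{ready times}\}\ge c_1T/4. \tag{23}
$$

**The case $\alpha\le2$.** Take $\omega_0=1$ and $c_2=c_1$. The first alternative in (23) proves the claim, so assume the second. Let $l=\lceil\log T/\log(1/p)\rceil$. Then $p/T\le p^l\le1/T$ and $a^{-l}\ge T^{1/\alpha}\ge T^\beta$.

Let $F_t$ be the event that $t$ is ready and

$$x_t=\dots=x_{t+l-1}=0,\qquad x_{t+l}\ne0,\qquad\chi_{t+l}\ge1.$$

Put $Z=\sum_t\mathbf1_{F_t}$. By (23), $\mathbb EZ\ge c$. Two distinct events $F_t,F_{t'}$ are disjoint if $|t-t'|\le l$, and otherwise their intersection has probability at most $p^{2l}$. Thus $\mathbb EZ^2\le1$, and Cauchy–Schwarz gives $\mathbb P(Z\ge1)\ge c$.

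On $F_t$, the iterate stays fixed for $l$ steps while $s$ grows to at least $cT^\beta$. The next step has length at least $c\eta T^\beta$. For large $K_2$, this gives

$$|\theta_{t+l+1}|\ge\max\{y_0,\,c\eta T^\beta\}.$$

Also $D_{t+l+1}\ge\inf_{D>0}(aD+\nu^3D^{-2})>0$. Apply (21) at the first such time $t+l+1$, which is at most $T/2$. With probability at least $c$,

$$S_T\ge c\eta^2T^{2\beta}\min\{T,1/\eta\}=c\eta T^{2\beta}\ge cT^\beta.$$

**The case $\alpha>2$.** Now $\beta=1/2$, and (20) gives $\mathbb Es_t^2\le C$. Take $\omega_0=\min\{\eta,1\}\ge T^{-1/2}$. The first alternative in (23) again proves the claim. We show that the second is impossible when $c_2$ is small and $T$ is large.

The function $\varphi(\theta)=\sqrt{\omega_0+\theta^2}$ is convex and $1$-Lipschitz. For $\theta^2\le\omega_0$,

$$\varphi(\theta+v)-\varphi(\theta)-\varphi'(\theta)v\ge c\min\{v^2/\sqrt{\omega_0},\,|v|\}.$$

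At a ready time, the step has length at least $c\eta$ with probability at least $c$. The expected remainder above is then at least $c\eta\sqrt{\omega_0}$. At every time, $|\mathbb E_t(\theta_{t+1}-\theta_t)|\le\eta s_t|\theta_t|$.

Let $N$ be the last $t\le T$ with $S_t\le c_2\omega_0T$. It exists for large $T$, and $\{t\le N\}$ is known before step $t$. Summing the increments of $\varphi$ under the second alternative gives

$$c\eta\sqrt{\omega_0}\,T\le\mathbb E\varphi(\theta_{N+1})+\eta\,\mathbb E\sum_{t\le N}s_t|\theta_t|. \tag{24}$$

By Cauchy–Schwarz, the last term is at most $C\eta\sqrt{c_2\omega_0}\,T$. Since $|G_t|\le C+|\theta_t|$ and $\mathbb E\max_{t\le T}s_t\chi_t\le C\sqrt T$, we also have

$$
\mathbb E\varphi(\theta_{N+1})\le\sqrt{\omega_0}+\sqrt{c_2\omega_0T}+C\eta\sqrt T+C\eta\sqrt{c_2\omega_0}\,T.
$$

Dividing (24) by $\eta\sqrt{\omega_0}\,T$ gives $c\le C\sqrt{c_2}+CT^{-1/4}$, with $c,C$ independent of $c_2$. This is the required contradiction. ∎

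### Proof of Theorem 3

Put $p=\sigma^2/(\sigma^2+\lambda^2)$. The hypothesis gives $p>a$, so $\alpha=\log p/\log a<1$. Let $x\in\{0,1\}$ with $\mathbb P(x=0)=p$.

**The problem.** For $i\ge0$, let $l_i=4^il_0$ and $w_i=8\sqrt{\lambda l_i}$, where $l_0\ge64\lambda$ is chosen below. Pick $\zeta_i$ uniformly from $[l_i,2l_i]$, independently of the run. The intervals $I_i=[\zeta_i,\zeta_i+w_i]\subset[l_i,3l_i]$ are disjoint.

Let $H_i$ vanish to the left of $I_i$, with derivative equal to the tent function of slopes $\pm1$ supported on $I_i$. It rises by $w_i^2/4=16\lambda l_i$. Define

$$\ell(x;\theta)=-\frac{\lambda x\theta}{1-p}+\sum_iH_i(\theta),\qquad\theta_1=0.$$

Each loss is $1$-smooth, and the gradient variance is $\lambda^2p/(1-p)=\sigma^2$. Outside the intervals $I_i$, we have $f'=-\lambda$. On $[3l_i,12l_i]$ we have $f\ge0$, so the initial gap is at most $\Delta=3\lambda l_0$.

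**The run avoids the intervals.** First run CAZO with the $H_i$ removed. Central differences are then exact. The path is nondecreasing, is independent of the $\zeta_i$, and jumps when $x_t=1$.

Condition on the history through one jump, or on the initial state, and on the value of $\chi$ at the next jump. The next jump has length $Y=b\,y\,a^{-N}$. Here $y>0$ is known, $b\in[\nu,1]$, and the number $N$ of intervening zeros satisfies $\mathbb P(N\ge j)=p^j$. Therefore

$$c\min\{1,(y/z)^\alpha\}\le\mathbb P(Y>z)\le\min\{1,(y/z)^\alpha\}\qquad(z>0).$$

Integrating the upper bound and using $\alpha<1$, we obtain for $0<w\le z$

$$\mathbb E\min\{Y,w\}\le Cw^{1-\alpha}z^\alpha\,\mathbb P(Y>z), \tag{25}$$

where $C$ depends only on $\nu$ and $p$.

Take $w=w_i$ and $z=3l_i$. Among the jumps starting in $[0,z]$, at most one is longer than $z$. Summing (25) over these jumps gives

$$\mathbb E\sum\min\{Y,w_i\}\le Cw_i^{1-\alpha}l_i^\alpha.$$

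The path visits $I_i$ only if $\zeta_i$ lies in the final part, of length $\min\{Y,w_i\}$, of one of these jumps. This has probability at most $C(w_i/l_i)^{1-\alpha}$. Choose $l_0$, depending only on $(\nu,\sigma,\lambda)$, so that these probabilities sum to at most $1/4$.

By Fubini's theorem, there is a fixed sequence $(\zeta_i)$ for which the path avoids every $I_i$ with probability at least $3/4$. On that event, its first $T$ points have positive distance from the intervals. For sufficiently small $\epsilon$, with probability at least $1/2$, none of the first $T$ steps has a query segment meeting an interval. The run on $\ell$ then coincides with the run without the $H_i$, and $|f'(\theta_t)|=\lambda$ for all $t\le T$. ∎
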